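# Local and σ-porous variational principles for supinf problems with discontinuous constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bounded continuous perturbations of the problem $\sup_{x\in X}\inf_{y\in Kx}f(x,y)$, with finite value, in completely regular spaces. We show that the perturbation theorem of Gaumont, Kamburova and Revalski needs semicontinuity conditions only at the prescribed point. Under the original assumptions of that theorem, if $X$ is Čech-complete and $K$ has compact images, the perturbations without a solution form a σ-porous set. When $K$ is upper semicontinuous with compact images, but not necessarily lower semicontinuous, we give a necessary and sufficient condition for the ill-posed perturbations to form a σ-porous set. This is done for continuous $f$, and also for lower semicontinuous $f$ when $Y$ is metrizable. Examples show that the original assumptions alone give neither generic existence nor a single well-posed perturbation.

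Mathematics Subject Classification (2020): 90C47, 90C48, 49K40, 54E52

Keywords: Constrained supinf problem, Stackelberg problem, Variational principle, Well-posedness, Porosity.

## 1 Introduction

Let $X$ and $Y$ be completely regular Hausdorff spaces, let $f:X\times Y\to[-\infty,+\infty]$, and let $K:X\rightrightarrows Y$ have nonempty images. Our subject is the problem

$$(P)\qquad \sup_{x\in X}\inf_{y\in Kx}f(x,y).$$

Put $v(x):=\inf_{y\in Kx}f(x,y)$. **We assume throughout that the value $\sup_Xv$ is finite.** A maximizer $x_0$ of $v$ is a *sup-solution*. If, in addition, $y_0\in Kx_0$ and $f(x_0,y_0)=v(x_0)$, then $(x_0,y_0)$ is a *solution*.

The value is what a leader, choosing $x$, can secure against a follower who answers in $Kx$. In the Stackelberg problem, $Kx$ is the set of minimizers of the follower's cost $g(x,\cdot)$. For continuous $g$ and compact $Y$, this mapping is *usco*, that is, upper semicontinuous (usc) with nonempty compact images. It need not be lower semicontinuous (lsc), as $g(x,y)=xy$ on $[-1,1]^2$ shows.

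We use the notions of well-posedness of Kenderov and Lucchetti [9]. A sequence $(x_n,y_n)$ in the graph $\operatorname{Gr}K$ is *optimizing* if both $v(x_n)$ and $f(x_n,y_n)$ tend to $\sup_Xv$. The problem is *well-posed* if every such sequence converges to a solution, which is then unique. It is *sup-well-posed* if every maximizing sequence for $v$ converges to a sup-solution.

A variational principle provides small perturbations of $f$ with one of these properties. Early results for functions of two variables are due to McLinden [12]. Extending the unconstrained principle of Kenderov and Revalski [11], Gaumont, Kamburova and Revalski [5, Theorem 1] turned any approximate solution into an exact one by adding a small continuous function $p(y)-q(x)$. They assume that $f$ is usc, that each $f(x,\cdot)$ is lsc, and that $K$ is lsc with closed images. It follows that the solvable perturbations are dense. Conditions under which this applies to Stackelberg problems are given in [8].

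The closest later result is in [6, Theorems 3.3 and 3.4], by the same three authors. There the well-posed perturbations are shown to be residual if $f$ is continuous, $K$ is both usco and lsc, and $\operatorname{Gr}K$ has a dense completely metrizable subspace. For $f\equiv0$ and perturbations depending jointly on both variables, this result and its converse are in [9], which also treats spaces of discontinuous objective functions. For one variable, the role of dense completely metrizable subspaces was found in [1]. The maximization of lsc functions was treated in [7], and porosity of the ill-posed problems in [2].

We improve the principles of [5] and [6] as follows.

1. Theorem 1 obtains the conclusion of [5, Theorem 1] from conditions at the prescribed point alone. Under further local conditions, it gives well-posedness with the same bounds on the perturbations.
2. Under the assumptions of [5], Theorem 2 replaces dense existence by existence outside a σ-porous set, provided that $X$ is Čech-complete and $K$ has compact images. Without compactness, the *solvable* perturbations can be σ-porous (Example 1).
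3. Theorem 3, our main result, removes lower semicontinuity of $K$ from the setting of [6]. For continuous $f$ and usco $K$, it gives a necessary and sufficient condition for generic well-posedness, and shows that the exceptional set is then σ-porous. The condition of [6] is no longer sufficient in this generality (Example 2).
4. Theorem 4 does the same for lsc $f$ and usco $K$ when $Y$ is metrizable. Neither upper semicontinuity of $K$ nor lower semicontinuity of $f$ can be omitted (Example 3).

## 2 Preliminaries

For a space $T$, let $C(T)$ be the Banach space of bounded continuous real functions on $T$, with the supremum norm. The letter $E$ stands for either $C(X\times Y)$ or $C(X)\times C(Y)$. The latter has the norm $\|q\|+\|p\|$, and its element $u=(q,p)$ acts as the function $u(x,y)=q(x)+p(y)$. Statements about $E$ hold for both spaces unless one is specified. Open balls in $E$ are denoted by $B(u,r)$.

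Let $(P_u)$ be the problem for $f+u$, and let $\pi:\operatorname{Gr}K\to X$ be the projection. For $u\in E$ and $\varepsilon>0$, put

$$v_u(x):=\inf_{y\in Kx}(f+u)(x,y),\qquad m(u):=\sup_Xv_u,$$
$$A(u,\varepsilon):=\{x\in X:v_u(x)>m(u)-\varepsilon\},$$
$$\Omega(u,\varepsilon):=\{(x,y)\in\operatorname{Gr}K:x\in A(u,\varepsilon),\ (f+u)(x,y)<m(u)+\varepsilon\}.$$

These sets are nonempty, and $\pi(\Omega(u,\varepsilon))=A(u,\varepsilon)$. Each $v_u$ is finite exactly on $\operatorname{dom}v:=\{v>-\infty\}$, and there $|v_u-v_{u'}|\le\|u-u'\|$. Hence

$$A(u,\varepsilon)\subset A(u',\varepsilon')\ \text{ and }\ \Omega(u,\varepsilon)\subset\Omega(u',\varepsilon')\quad\text{if }\varepsilon+2\|u-u'\|\le\varepsilon'.\tag{1}$$

A sequence in $\operatorname{Gr}K$ is optimizing for $(P_u)$ exactly when it is eventually in each $\Omega(u,\varepsilon)$. Thus $(P_u)$ is well-posed if and only if it has a solution each of whose neighbourhoods contains some $\Omega(u,\varepsilon)$.

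The first lemma is that of Kenderov and Revalski [10, Lemma 2.1]. We include a proof because we have semicontinuity at only one point.

**Lemma 1** *Let $T$ be completely regular. Let $\varphi:T\to\mathbb R\cup\{+\infty\}$ be bounded below, and finite and lsc at $t_0$. Put $c:=\varphi(t_0)-\inf_T\varphi$. Then there is a continuous $g:T\to[0,c]$ with $g(t_0)=0$ and $\varphi+g\ge\varphi(t_0)$.*

**Proof** We may assume $c>0$. For $k\ge1$, take an open $N_k\ni t_0$ on which $\varphi>\varphi(t_0)-c2^{-k}$. Take a continuous $g_k:T\to[0,1]$ with $g_k(t_0)=0$ and $g_k=1$ off $N_k$, and put $g:=c\sum_k2^{-k}g_k$.

Suppose that $s:=\varphi(t_0)-\varphi(t)>0$, and let $k\ge1$ be least with $c2^{-k}\le s$. Then $t\notin N_j$ for $j\ge k$, so $g(t)\ge c2^{1-k}\ge s$. ∎

The next lemma is one half of Berge's classical theorem.

**Lemma 2** *If $K$ is usco, then $\pi$ maps closed sets to closed sets. If also $f$ is lsc on $\operatorname{Gr}K$, then the infima defining $v_u$ are attained and every $v_u$ is lsc.*

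**Proof** Let $C$ be closed in $\operatorname{Gr}K$ and $x\notin\pi(C)$. By compactness, some open box $U\times V\supset\{x\}\times Kx$ misses $C$. Then $\{x'\in U:Kx'\subset V\}$ is a neighbourhood of $x$ missing $\pi(C)$.

An lsc function attains its infimum on a compact set. Therefore $\{v_u\le t\}$ is the projection of the closed set $\{z\in\operatorname{Gr}K:(f+u)(z)\le t\}$. ∎

**Lemma 3** *Let $U$ be a neighbourhood of a point $x\in A(u,\eta)$. By adding to $u$ a function from $C(X)$, one can obtain $u'\in E$ with $\|u'-u\|\le2\eta$ and $A(u',\eta)\subset U$.*

**Proof** Take a continuous $h:X\to[0,1]$ with $h(x)=1$ and $h=0$ off $U$, and put $u':=u+2\eta h$. Then $m(u')>m(u)+\eta$, while $v_{u'}\le m(u)$ off $U$. ∎

A set $N\subset E$ is *porous* if there are $\lambda,r_0>0$ such that, for all $u\in N$ and $0<r\le r_0$, the set $B(u,r)\setminus N$ contains a ball of radius $\lambda r$. Requiring this for all $u\in E$ gives the same notion. A countable union of porous sets is *σ-porous*. Such sets are of the first category, but not conversely.

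The following criterion is in the spirit of the game description of σ-porosity in [13].

**Lemma 4** *Let $\lambda\in(0,1)$. Let an open set $O_t\subset E$ be attached to each node $t$ of a rooted tree, with $E$ attached to the root. Suppose that, for each $t$, each $u\in O_t$ and all sufficiently small $r>0$, there is an immediate successor $t'$ of $t$ such that $B(u,r)\cap O_{t'}$ contains a ball of radius $\lambda r$. Then every $u$ outside a σ-porous set belongs to $\bigcap_nO_{t_n}$ for some infinite branch $(t_n)$.*

**Proof** Call an indexed family σ-disjoint if it is a countable union of families of pairwise disjoint sets. We construct σ-disjoint families $\mathcal P_n$ of open sets. Each $P\in\mathcal P_n$ will be labelled by a node $t$ of level $n$ with $P\subset O_t$.

Start with $\mathcal P_0=\{E\}$. If $P\in\mathcal P_n$ has label $t$, let $P^*$ be the union of the sets $P\cap O_{t'}$ over the immediate successors $t'$ of $t$. By Stone's theorem [3, Theorem 4.4.1], this open cover of the metric space $P^*$ has a σ-disjoint open refinement. Label its members by corresponding successors. These refinements, for all $P\in\mathcal P_n$, together form a σ-disjoint family $\mathcal P_{n+1}$.

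A point lying in none of the sets $P\setminus P^*$ has the required branch. So it suffices to show that $N:=\bigcup_{P\in\mathcal Q}(P\setminus P^*)$ is σ-porous for each disjoint family $\mathcal Q\subset\mathcal P_n$.

Let $u\in P\setminus P^*$ with $P\in\mathcal Q$. For small $r$, the ball $B(u,r)$ lies in $P$, and so contains a ball of radius $\lambda r$ inside $P^*$. That ball misses $N$. The points $u\in N$ for which this holds for all $r\le1/k$ form a porous set, and these sets, for $k\ge1$, cover $N$. ∎

Finally, a completely regular space is *Čech-complete* if it is a $G_\delta$ in some, equivalently every, Hausdorff compactification. Locally compact spaces and completely metrizable spaces have this property, and it passes to closed subsets and to $G_\delta$-subsets [3, Sections 3.9 and 4.3].

## 3 Perturbations of supinf problems

The assumptions of [5] are:

- (A1) $f$ is usc on $X\times Y$;
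- (A2) $K$ is lsc and has closed images;
- (A3) $\sup_Xv$ is finite;
- (A4) each $f(x,\cdot)$ is lsc.

Only (A3) is in force here.

Call $z=(x,y)\in\operatorname{Gr}K$ *finite* if $v(x)$ and $f(z)$ are finite. A finite point $z$ is *stable* if $\pi(N\cap\{f<t\})$ is a neighbourhood of $x$ for every $t>f(z)$ and every neighbourhood $N$ of $z$ in $\operatorname{Gr}K$.

When $K$ is lsc, the projection $\pi$ is open. So under (A1) and (A2) all finite points are stable, and part (a) below contains [5, Theorem 1]. Its proof uses the norm estimate of [5], but chooses the follower's perturbation first, because $v$ need not be usc at $x_0$.

**Theorem 1** *Let $z_0=(x_0,y_0)$ be stable, and let $\varepsilon,\delta>0$ satisfy $v(x_0)>\sup_Xv-\varepsilon$ and $f(z_0)<v(x_0)+\delta$.*

(a) *If $f(x_0,\cdot)|_{Kx_0}$ is lsc at $y_0$, then there are continuous $q:X\to[0,\varepsilon]$ and $p:Y\to[0,\delta]$, with $q(x_0)=p(y_0)=0$, such that $z_0$ solves the supinf problem for $f-q+p$.*

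(b) *If $f|_{\operatorname{Gr}K}$ is lsc at $z_0$, $v$ is lsc at $x_0$, and $z_0$ has a countable local base in $\operatorname{Gr}K$, then $q$ and $p$ can be chosen so that this problem is also well-posed.*

**Proof** Put $f_0:=f(z_0)$, $a:=\sup_Xv-v(x_0)<\varepsilon$ and $c:=f_0-v(x_0)<\delta$.

Suppose that a continuous $p:Y\to[0,b]$ satisfies $p(y_0)=0$ and $f(x_0,\cdot)+p\ge f_0$ on $Kx_0$. Let

$$w(x):=\inf_{y\in Kx}\{f(x,y)+p(y)\}.$$

Then $w(x_0)=f_0$ and $w\le v+b$. For $s>0$, stability, applied with $N=\{(x,y)\in\operatorname{Gr}K:p(y)<s\}$ and $t=f_0+s$, gives $w<f_0+2s$ near $x_0$. Thus $w$ is usc at $x_0$. Lemma 1, applied to $-w$, yields a continuous $q_0$ with

$$q_0(x_0)=0,\qquad 0\le q_0\le a+b-c,\qquad w-q_0\le f_0.\tag{2}$$

In particular, $z_0$ solves the problem for $f-q_0+p$.

(a) Apply Lemma 1 to the function equal to $f(x_0,\cdot)$ on $Kx_0$ and to $+\infty$ elsewhere. This gives $p$ as above with $b=c$. Take $q=q_0$.

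(b) Choose $b\in(c,\delta]$ with $\theta:=\varepsilon-(a+b-c)>0$, and put $V_0:=Y$. Since $v$ is lsc at $x_0$, there are $\sigma_0>0$ and an open $U_0\ni x_0$ on which $v>f_0-b+\sigma_0$. For $k\ge1$, put $\sigma_k:=b2^{-k-1}$. Choose decreasing open sets $U_k\ni x_0$ and $V_k\ni y_0$ such that the sets $N_k:=(U_k\times V_k)\cap\operatorname{Gr}K$ form a local base at $z_0$ and

$$f>f_0-b2^{-k}+\sigma_k\quad\text{on }N_k\qquad(k\ge0).$$

Take continuous $g_k:Y\to[0,1]$ with $g_k(y_0)=0$ and $g_k=1$ off $V_k$, and put $p:=b\sum_{k\ge1}2^{-k}g_k$. Then $p\ge b2^{-j}$ off $V_{j+1}$. A point outside $V_k$ lies in $V_j\setminus V_{j+1}$ for some $j<k$. Hence, for $k\ge1$ and $\tau_k:=\min_{j<k}\sigma_j$,

$$f(x,y)+p(y)>f_0+\tau_k\quad\text{whenever }x\in U_k,\ y\in Kx\setminus V_k.\tag{3}$$

Every point of $Kx_0$ other than $y_0$ lies outside some $V_k$. So $p$ has the properties assumed at the start, and we obtain $w$ and $q_0$ satisfying (2).

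Choose open sets $U_k'$ with $x_0\in U_k'\subset U_k$ on which $w<f_0+\tau_k/2$. Take continuous $h_k:X\to[0,1]$ with $h_k(x_0)=0$ and $h_k=1$ off $U_k'$, and put $q:=q_0+\theta\sum_{k\ge1}2^{-k}h_k$. Then $0\le q\le\varepsilon$, and $z_0$ solves the problem for $f-q+p$.

Let $(x_n,y_n)$ be optimizing for this problem, and fix $k\ge1$. Since $w-q\le f_0-\theta2^{-k}$ off $U_k'$, eventually $x_n\in U_k'$. Since $f(x_n,y_n)+p(y_n)-w(x_n)\to0$, inequality (3) shows that eventually $y_n\in V_k$. Thus $(x_n,y_n)\to z_0$. ∎

We next consider the size of the set of solvable perturbations.

**Theorem 2** *Let $X$ be Čech-complete, and assume one of the following:*

(i) *(A1) and (A2) hold;*

(ii) *$K$ is usco and $f$ is lsc on $\operatorname{Gr}K$;*

(iii) *$Y$ is σ-compact, and $\{f<t\}\cap\operatorname{Gr}K$ is an $F_\sigma$ in $X\times Y$ for every real $t$.*

*Then, for all $u$ outside a σ-porous subset of $E$, the problem $(P_u)$ has a sup-solution, and it is sup-well-posed if $X$ is metrizable. If each $Kx$ is compact and $f(x,\cdot)$ is lsc on it, then $(P_u)$ has a solution for all these $u$.*

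**Proof** We first check that all the sets $\{v_u\ge t\}$ are Čech-complete. In case (i), the set $\{v_u<t\}$ is the image of an open set under the open map $\pi$, so its complement is closed. In case (ii), the set $\{v_u\ge t\}$ is a $G_\delta$ by Lemma 2. In case (iii), the set $\{v_u<t\}$ is the projection of

$$\bigcup_{s\in\mathbb Q}\big(\{f<s\}\cap\operatorname{Gr}K\cap\{u\le t-s\}\big).$$

This union is an $F_\sigma$. So is its projection, since $Y$ is σ-compact.

In the rest of the proof, closures are taken in the Čech–Stone compactification $\beta X$. Fix $k\ge1$. For each $u_0\in E$, write

$$C:=\{v_{u_0}\ge m(u_0)-3/k\}=\overline C\cap\bigcap_{n\ge1}H_n,$$

where the sets $H_n$ are open in $\beta X$ and depend on $u_0$. For $u\in B(u_0,1/k)$ we have

$$A(u,1/k)\subset C\subset A(u,5/k).\tag{4}$$

Consider the tree whose root has the immediate successors $(u_0,0)$, $u_0\in E$, and in which $(u_0,n)$ has the single immediate successor $(u_0,n+1)$. Put $O_{(u_0,0)}:=B(u_0,1/k)$ and, for $n\ge1$,

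$$O_{(u_0,n)}:=\{u\in B(u_0,1/k):\overline{A(u,\varepsilon)}\subset H_n\text{ for some }\varepsilon>0\}.$$

These sets are open by (1). The condition of Lemma 4 clearly holds at the root.

Let $u\in O_{(u_0,n)}$, and let $\eta>0$ satisfy $3\eta<1/k-\|u-u_0\|$. By (4), any $x\in A(u,\eta)$ has a neighbourhood $U$ in $X$ with $\overline U\subset H_{n+1}$. Lemma 3 gives $u'$ with $\|u'-u\|\le2\eta$ and $A(u',\eta)\subset U$. By (1),

$$B(u',\eta/4)\subset B(u,3\eta)\cap O_{(u_0,n+1)}.$$

So Lemma 4 applies with $\lambda=1/12$. For every $u$ outside a σ-porous set $N_k$, there is therefore $u_0$ with $u\in\bigcap_nO_{(u_0,n)}$. By (4), the nonempty compact set $S(u):=\bigcap_{\varepsilon>0}\overline{A(u,\varepsilon)}$ then satisfies

$$S(u)\subset\overline C\cap\bigcap_nH_n=C\subset A(u,5/k).$$

If $u\notin\bigcup_kN_k$, it follows that $S(u)$ lies in $X$ and consists of sup-solutions.

Now fix a compatible metric on $X$, if there is one. By Lemma 3 and (1), the set of those $u$ with $\operatorname{diam}A(u,\varepsilon)>1/n$ for all $\varepsilon>0$ is porous. Removing these sets as well gives sup-well-posedness.

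Under the last assumption of the theorem, the inner infimum is attained at every sup-solution, which gives a solution. ∎

Compactness of the images cannot be omitted from the last assertion. In particular, the dense set in [5, Theorem 2(a)] can be very small.

**Example 1** Let $Y$ be any noncompact metric space, and let $\{y_n:n\ge1\}$ be a closed discrete set of distinct points in it. Put

$$X:=\prod_{n\ge1}[-n,0],\qquad Kx:=\{y_n:n\ge1\},\qquad f(x,y_n):=x_n,$$

and extend $f$ continuously to $X\times Y$ by Tietze's theorem. Then $X$ is compact and metrizable, $K$ is constant, and (A1)–(A4) hold. We claim that *the solvable perturbations form a σ-porous subset of $C(X)\times C(Y)$.*

Let $S_N$ be the set of those $u$ for which $(P_u)$ has a solution $(x,y_n)$ with $n\le N$. Fix $u=(q,p)$, $\eta>0$ and $x\in A(u,\eta)$, and put $\mu:=\inf_n\{x_n+p(y_n)\}$. Obtain $x^k$ from $x$ by replacing its $k$-th coordinate by $\mu-2\eta-p(y_k)$. For large $k$ this number lies in $[-k,0]$. Moreover, $x^k\to x$ and

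$$v_u(x^k)=\mu-2\eta+q(x^k)\to v_u(x)-2\eta.$$

Fix $k>N$ with $x^k\in A(u,3\eta)$. This point lies in the open set

$$U:=\{x'\in X:x'_k+p(y_k)<x'_n+p(y_n)-\eta\text{ for all }n\le N\}.$$

Lemma 3 gives $u'=(q',p)$ with $\|u'-u\|\le6\eta$ and $A(u',3\eta)\subset U$. If $\|u''-u'\|<\eta/2$, then every sup-solution of $(P_{u''})$ lies in $U$. At such a point, $y_k$ gives a strictly smaller value than any of $y_1,\dots,y_N$. Thus $B(u',\eta/2)\subset B(u,7\eta)\setminus S_N$, and each $S_N$ is porous.

## 4 Well-posedness of supinf problems

When $K$ is not lsc, both a distinguished part of the graph and its position in the whole graph matter. Two definitions express this.

A finite point $z$ is *essential* if $\pi(N\cap\{f<t\})$ has nonempty interior for every $t>f(z)$ and every neighbourhood $N$ of $z$ in $\operatorname{Gr}K$. Denote the set of essential points by $Z$. Stable points are essential. If $f$ is continuous on $\operatorname{Gr}K$, then $Z$ consists of the finite points all of whose neighbourhoods project onto sets with nonempty interior.

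A subset $M$ of a space $T$ is *developable in $T$* if there are families $\gamma_n$ of open subsets of $T$, each covering $M$, with the following property: whenever $z\in M$ and $z\in W_n\in\gamma_n$ for all $n$, every neighbourhood of $z$ in $T$ contains $W_n$ for all large $n$.

Every subset of a metric space is developable in it. So is a metrizable subspace $M$ which is dense in an open subset $G$ of a regular space $T$. Indeed, let $\gamma_n$ consist of the open sets $W\subset G$ with $\operatorname{diam}(W\cap M)<1/n$. A closed neighbourhood of $z$ then contains $W_n\cap M$ for large $n$, and $W_n\subset\overline{W_n\cap M}$.

Three auxiliary statements precede the characterization. The first adapts the two-bump construction of [6, Proposition 2.3(c)]. Here the leader's bump may have to be placed away from the given point, and the constant does not depend on the neighbourhood.

**Lemma 5** *Let $v_u$ be lsc, let $z\in Z\cap\Omega(u,\eta)$, and let $W$ be a neighbourhood of $z$ in $\operatorname{Gr}K$. Then there is $u'\in E$ with $\|u'-u\|\le10\eta$ and $\Omega(u',\eta)\subset W$.*

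**Proof** Write $z=(x_0,y_0)$ and $m=m(u)$. Choose $t>f(z)$ and open sets $U\ni x_0$, $V\ni y_0$ such that

$$(U\times V)\cap\operatorname{Gr}K\subset W,\qquad U\subset A(u,\eta),\qquad t+u<m+\eta\ \text{ on }U\times V.$$

Take a continuous $g:Y\to[0,1]$ which vanishes off $V$ and equals $1$ on a neighbourhood $V'$ of $y_0$. Since $z$ is essential, there is a nonempty open $U'\subset U$ such that each $x\in U'$ has some $y\in Kx\cap V'$ with $f(x,y)<t$. For $u_1:=u-4\eta g$, it follows that

$$m-5\eta<v_{u_1}(x)<m-3\eta\qquad(x\in U').\tag{5}$$

Take a continuous $h:X\to[0,1]$ which vanishes off $U'$ and attains the value $1$. Put $u':=u_1+6\eta h$, so that $\|u'-u\|\le10\eta$. By (5), $m(u')>m+\eta$, whereas $v_{u'}\le m$ off $U'$. Hence $A(u',\eta)\subset U'$.

Let $(x,y)\in\Omega(u',\eta)$. Then $x\in U'$ and

$$(f+u_1)(x,y)-v_{u_1}(x)=(f+u')(x,y)-v_{u'}(x)<2\eta.$$

By (5), $(f+u_1)(x,y)<m-\eta<v_u(x)\le(f+u)(x,y)$. So $g(y)>0$. Thus $y\in V$ and $(x,y)\in W$. ∎

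**Proposition 1** *Let $f$ be lsc on $\operatorname{Gr}K$, and let $v_u$ be lsc for every $u\in E$. Suppose that $M\subset\operatorname{Gr}K$ is completely metrizable and developable in $\operatorname{Gr}K$, and that $M\cap Z$ meets every set $\Omega(u,\varepsilon)$. Then $(P_u)$ is well-posed for all $u$ outside a σ-porous subset of $E$.*

**Proof** Fix a complete compatible metric on $M$, and families $\gamma_n$ as in the definition of developability. Put $W_0:=\operatorname{Gr}K$. Consider the tree of finite sequences $t=((W_1,u_1),\dots,(W_n,u_n))$, where $u_k\in E$ and $W_k$ is open in $\operatorname{Gr}K$, such that for each $k$:

- $\overline{W_k}\subset W_{k-1}$, with closure in $\operatorname{Gr}K$, and $W_k$ lies in a member of $\gamma_k$;
- $W_k\cap M$ is nonempty and has diameter less than $1/k$;
- $\pi(W_k)\subset A(u_k,1/k)$.

Attach $E$ to the empty sequence. For $n\ge1$, put

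$$O_t:=\{u\in B(u_n,1/n):\Omega(u,\varepsilon)\subset W_n\text{ for some }\varepsilon>0\}.$$

This set is open by (1).

Let $t$ have length $n\ge0$, and let $u\in O_t$. Take any $\eta>0$ so small that $\Omega(u,\eta)\subset W_n$ and $11\eta<1/(n+1)$. Choose $z\in M\cap Z\cap\Omega(u,\eta)$. Since $A(u,1/(n+1))$ is open, a sufficiently small open neighbourhood $W_{n+1}$ of $z$, together with $u_{n+1}:=u$, defines a successor $t'$ of $t$. Lemma 5 gives $u'$ with $\|u'-u\|\le10\eta$ and $\Omega(u',\eta)\subset W_{n+1}$. By (1),

$$B(u',\eta/4)\subset B(u,11\eta)\cap O_{t'}.$$

So Lemma 4 applies with $\lambda=1/44$.

It remains to prove that $(P_u)$ is well-posed when $u$ lies in all the sets $O_t$ along a branch $((W_n,u_n))_n$. Completeness of $M$ gives a point $z=(x,y)\in M\cap\bigcap_nW_n$. By developability, the sets $W_n$ form a local base at $z$. Each of them contains some $\Omega(u,\varepsilon)$, so every optimizing sequence converges to $z$. Lower semicontinuity of $f$ now gives $(f+u)(z)\le m(u)$.

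Also, $x\in A(u_n,1/n)\subset A(u,3/n)$ for every $n$, so $v_u(x)=m(u)$. Hence $z$ is a solution. ∎

For the converse we use the classical method of maximal disjoint families; compare [1]. We state it so that it applies both in $X$ and in $\operatorname{Gr}K$.

**Proposition 2** *Let $S$ be a subset of a regular Hausdorff space $T$. Let open sets $\Theta(u,\varepsilon)\subset T$, for $u\in E$ and $\varepsilon>0$, satisfy the following:*

(i) *they obey the inclusion rule (1), and the sets $\Theta(0,\varepsilon)$ cover $S$;*

(ii) *if $W$ is a neighbourhood of a point of $S\cap\Theta(u,\eta)$, then $\Theta(u',\eta)\subset W$ for some $u'$ with $\|u'-u\|\le10\eta$;*

(iii) *for every $u$ in a residual subset of $E$, the sets $\Theta(u,\varepsilon)$ form a local base in $T$ at some point of $S$.*

*Then $S$ has a dense completely metrizable subspace which is developable in $T$.*

**Proof** By (i) and (iii), every $\Theta(u,\varepsilon)$ meets $S$. Take dense open sets $H_n\subset E$ whose intersection lies in the residual set from (iii). For a pair $s=(u,\varepsilon)$, put $W_s:=\Theta(u,\varepsilon)$, and let $B_s$ be the closed ball with centre $u$ and radius $11\varepsilon$. Call $W_s\cap S$ the *trace* of $s$. Say that $s$ has *rank $n$* if $\varepsilon<1/n$ and $B_s\subset H_n$.

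We claim that, if an open set $W$ meets $S\cap\Theta(u,\eta)$, then for each $n$ there is a pair $s$ of rank $n$ with $\overline{W_s}\subset W$ and $B_s\subset B(u,11\eta)$. Indeed, regularity and (ii) give $u'$ with $\|u'-u\|\le10\eta$ and $\overline{\Theta(u',\eta)}\subset W$. Take $u''\in H_n\cap B(u',\eta/4)$, and put $s=(u'',\varepsilon)$ with $\varepsilon<\eta/2$ sufficiently small.

Let $I_1$ be a maximal family of pairs of rank $1$ with pairwise disjoint traces. For each $s\in I_n$, choose a maximal family of pairs $s'$ of rank $n+1$, with pairwise disjoint traces, such that $\overline{W_{s'}}\subset W_s$ and $B_{s'}\subset B_s$. Call them the children of $s$, and let $I_{n+1}$ consist of all these children. By the claim and maximality, the traces from $I_1$ have dense union in $S$. Likewise, the traces of the children of $s$ have dense union in the trace of $s$.

Let $s_n=(u_n,\varepsilon_n)\in I_n$ be a branch. The balls $B_{s_n}$ have a common point $u\in\bigcap_nH_n$. Let $z\in S$ correspond to $u$ by (iii). Since $W_{s_n}\subset\Theta(u,23\varepsilon_n)$, each neighbourhood of $z$ contains $W_{s_n}$ for large $n$. Therefore $z\in\overline{W_{s_{n+1}}}\subset W_{s_n}$ for all $n$, and the sets $W_{s_n}$ form a decreasing local base at $z$.

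Let $M$ be the set of points obtained in this way. The traces at each level are disjoint. Hence, for $s\in I_n$, a point of $M$ lies in $W_s$ exactly when its branch passes through $s$. So $M$ is homeomorphic to the space of branches, which is closed in the product of the discrete spaces $I_n$. Thus $M$ is completely metrizable. For the same reason, the families $\gamma_n:=\{W_s:s\in I_n\}$ show that $M$ is developable in $T$.

Finally, let an open set $W$ meet $S$. By the density properties above, we can choose inductively a branch all of whose traces meet $W$. Its point belongs to $M\cap\overline W$. By regularity, $M$ is dense in $S$. ∎

**Theorem 3** *Let $K$ be usco, and let $f$ be continuous on $\operatorname{Gr}K$, with values in $[-\infty,+\infty]$. The following are equivalent:*

(a) *$(P_u)$ is well-posed for all $u$ outside a σ-porous subset of $E$;*

(b) *$(P_u)$ is well-posed for all $u$ in a residual subset of $E$;*

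(c) *the set $Z$ of essential points has a dense completely metrizable subspace which is developable in $\operatorname{Gr}K$.*

*In particular, (a) and (b) hold for $C(X)\times C(Y)$ if and only if they hold for $C(X\times Y)$.*

**Proof** By Lemma 2, the sets $A(u,\varepsilon)$ are open in $X$, and the sets $\Omega(u,\varepsilon)$ are open in $\operatorname{Gr}K$. Clearly (a) implies (b).

Assume (b). If $(P_u)$ is well-posed, then the sets $\Omega(u,\varepsilon)$ form a local base at its solution. Their projections are open, so this solution is stable, and hence essential. Proposition 2, with $(T,S,\Theta)=(\operatorname{Gr}K,Z,\Omega)$, now gives (c). Its condition (ii) is Lemma 5.

Assume (c), and let $M$ be the subspace in question. It suffices to show that $Z$ meets each $\Omega(u,\varepsilon)$. These sets are open, so $M$ will meet them too, and Proposition 1 will give (a).

The set $L:=\{z\in\operatorname{Gr}K:(f+u)(z)\le m(u)\}$ is closed in $\operatorname{Gr}K$. Since the inner infima are attained, $\pi(L)=X$. Fix $x_0\in A(u,\varepsilon)$. Then $L_0:=L\cap\pi^{-1}(x_0)$ is a compact subset of $\Omega(u,\varepsilon)$, and in particular its points are finite.

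Suppose that $L_0$ misses $Z$. Then $L_0$ is covered by the interiors of finitely many closed sets $N_1,\dots,N_k\subset\operatorname{Gr}K$ whose projections have empty interior. By Lemma 2, these projections are closed, and hence nowhere dense. The set

$$F:=\pi\Big(L\setminus\bigcup_{j\le k}\operatorname{int}N_j\Big)$$

is also closed, and it misses $x_0$. Since $\pi(L)=X$, the nonempty open set $X\setminus F$ is covered by finitely many nowhere dense sets $\pi(N_j)$. This is impossible. ∎

The proof also shows that Theorem 1(b) is exact for these data: *a point is the solution of some well-posed $(P_u)$ if and only if it is stable and has a countable local base in $\operatorname{Gr}K$.*

**Corollary 1** *In the setting of Theorem 3, let $K$ also be lsc. Then (a) and (b) hold if and only if the set of finite points has a dense completely metrizable subspace. In particular, they hold if $\operatorname{Gr}K$ has such a subspace.*

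**Proof** The set of finite points is open in $\operatorname{Gr}K$, and it equals $Z$ because $\pi$ is open. Its dense metrizable subspaces are therefore developable in $\operatorname{Gr}K$. ∎

Corollary 1 contains Theorems 3.3 and 3.4 of [6], with a σ-porous exceptional set and with a converse.

For metrizable $Y$, upper semicontinuity of $f$ can be dropped too, and the condition involves only the leader's space.

**Theorem 4** *Let $Y$ be metrizable, let $K$ be usco, and let $f$ be lsc on $\operatorname{Gr}K$. Then each of the statements (a) and (b) of Theorem 3 is equivalent to:*

(c′) *$\operatorname{dom}v$ has a dense completely metrizable subspace.*

**Proof** By Lemma 2, $\operatorname{dom}v$ and the sets $A(u,\varepsilon)$ are open. If $(P_u)$ is well-posed, then the sets $A(u,\varepsilon)$ form a local base at its sup-solution. So (b) implies (c′) by Lemma 3 and Proposition 2, with $(T,S,\Theta)=(X,\operatorname{dom}v,A)$. As (a) implies (b), it remains to derive (a) from (c′).

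Define

$$\Phi(x):=\{(y,s)\in Kx\times[-\infty,+\infty]:f(x,y)\le s\}.$$

This mapping has nonempty compact images in a metrizable space. Its graph is closed in $\operatorname{Gr}K\times[-\infty,+\infty]$, and the projection of the latter space onto $X$ is a closed map. Hence $\Phi$ is usco.

Fort's theorem [4] states that an usco mapping from a topological space into a metric space is lsc at every point outside a set of the first category. Remove from the subspace in (c′) countably many closed nowhere dense sets covering this exceptional set. By Baire's theorem, what remains is a completely metrizable set $X_1$, dense in $\operatorname{dom}v$, at each point of which $\Phi$ is lsc.

Put $M:=\pi^{-1}(X_1)$, and let $\widehat Y$ be a metric completion of $Y$. As an usco mapping into $\widehat Y$, the mapping $K$ has closed graph. So $M$ is closed in $X_1\times\widehat Y$, and is completely metrizable. The set $X_1$ is developable in $X$, say by families $\gamma_n$. The sets $(U\times V)\cap\operatorname{Gr}K$, with $U\in\gamma_n$ and $V$ open of diameter less than $1/n$, then show that $M$ is developable in $\operatorname{Gr}K$.

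Given $u$ and $\varepsilon$, choose $x\in X_1\cap A(u,\varepsilon)$, and then $y$ with $(x,y)\in\Omega(u,\varepsilon)$. Apply lower semicontinuity of $\Phi$ at $x$ to the sets $V\times[-\infty,t)$, where $V\ni y$ is open and $t>f(x,y)$. This shows that $(x,y)$ is stable. Thus $M\cap Z$ meets $\Omega(u,\varepsilon)$, and Proposition 1 applies. ∎

When $Y$ is a single point and $f$ is real-valued, the equivalence of (b) and (c′) is a result of [7].

**Corollary 2** *Let $X$ be a complete metric space, $Y$ a compact metric space, $g:X\times Y\to\mathbb R$ continuous, and $Kx=\operatorname{argmin}_Yg(x,\cdot)$. Let $f$ be lsc, with $\sup_Xv$ finite. Then the Stackelberg problem for $f(x,y)+q(x)+p(y)$ is well-posed for all $(q,p)$ outside a σ-porous subset of $C(X)\times C(Y)$.*

**Proof** The mapping $K$ has closed graph and nonempty images in a compact space, so it is usco. The open set $\operatorname{dom}v$ is completely metrizable. Apply Theorem 4. ∎

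The next example shows three things. Developability is needed in Theorem 3, metrizability of $Y$ is needed in Theorem 4, and the condition of [6] does not suffice when $K$ is not lsc.

**Example 2** Let $X=[0,1]$, and let $Y$ be the one-point compactification of the set $[0,1]$ with the discrete topology. Put $Kx:=\{x,\infty\}$ and $f:=0$. Then $K$ is usco. The points $(x,x)$ are isolated in $\operatorname{Gr}K$ and form a dense, completely metrizable subspace of it. The set $Z=X\times\{\infty\}$ is compact and metrizable.

Suppose that $M\subset Z$ is developable in $\operatorname{Gr}K$. Since $M$ is Lindelöf, some countable family of open subsets of $\operatorname{Gr}K$ contains a local base at each point of $M$. For each $(x,\infty)\in M$, some member $W$ of this family satisfies $(x,\infty)\in W$ and $(x,x)\notin W$. For a fixed open $W$, the points $x$ with these two properties form a discrete, hence countable, subset of $[0,1]$.

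So $M$ is countable, and cannot be a dense completely metrizable subspace of $Z$. By Theorem 3, the well-posed perturbations are not residual.

Finally, the semicontinuity assumptions of Theorem 4 cannot be exchanged for (A1)–(A4), even in compact metric spaces.

**Example 3** Let $X:=[-\infty,0]^{\{0,1,2,\dots\}}$, and put $a_i(x):=\inf_{n\ge0}x_{2n+i}$ for $i=0,1$. These functions are usc. Consider two sets of data.

1. $Y=\{0,1\}$, $Kx=Y$ and $f(x,i)=a_i(x)$. Here $K$ is constant and $f$ is usc.
2. $Y=[-\infty,0]\times\{0,1\}$, $Kx=\{(s,i):s\ge a_i(x)\}$ and $f(x,(s,i))=s$. Here $f$ is continuous and $K$ is lsc with compact images.

Both satisfy (A1)–(A4), and Theorem 2 gives existence and sup-well-posedness outside a σ-porous set. Nevertheless, *$(P_u)$ is not well-posed for any $u\in C(X\times Y)$.*

To see this, put $\varphi_i(x,s):=s+u(x,i)$ in the first case, and

$$\varphi_i(x,s):=\min_{s\le s'\le0}\{s'+u(x,(s',i))\}$$

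in the second. These functions are continuous on $X\times(-\infty,0]$ and tend to $-\infty$ as $s\to-\infty$. On $\operatorname{dom}v$ we have $v_u(x)=\min_i\varphi_i(x,a_i(x))$.

Let $(x^*,y^*)$ be a solution, with $y^*$ in the component of $Y$ indexed by $i$, and put $j:=1-i$. Then

$$\varphi_i(x^*,a_i(x^*))=m(u)\le\varphi_j(x^*,a_j(x^*)).$$

So $\varphi_j(x^*,s)=m(u)$ for some real $s\le a_j(x^*)$. Obtain $x^k$ from $x^*$ by replacing the coordinate with index $2k+j$ by $s$. Then $x^k\to x^*$, $a_i(x^k)=a_i(x^*)$ and $a_j(x^k)=s$. Consequently, both $v_u(x^k)$ and $\varphi_j(x^k,s)$ tend to $m(u)$.

Choose $y^k\in Kx^k$ in the component indexed by $j$, with $(f+u)(x^k,y^k)=\varphi_j(x^k,s)$. The sequence $(x^k,y^k)$ is optimizing and does not converge to $(x^*,y^*)$.

## References

1. Čoban, M.M., Kenderov, P.S. and Revalski, J.P., Generic well-posedness of optimization problems in topological spaces, Mathematika, 36, 301–324 (1989).
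2. Deville, R. and Revalski, J.P., Porosity of ill-posed problems, Proc. Amer. Math. Soc., 128, 1117–1124 (2000).
3. Engelking, R., General Topology, Heldermann, Berlin (1989).
4. Fort, M.K., Jr., Points of continuity of semi-continuous functions, Publ. Math. Debrecen, 2, 100–102 (1951).
5. Gaumont, D., Kamburova, D. and Revalski, J.P., Perturbations of supinf problems with constraints, Vietnam J. Math., 47, 659–667 (2019). Statements are numbered as in CRED Working Paper 2019-6.
6. Gaumont, D., Kamburova, D. and Revalski, J.P., Generic variational principles for supinf problems with constraints, arXiv:2609.28289 (2026).
7. Ivanov, M., Kenderov, P.S. and Revalski, J.P., Variational principles for maximization problems with lower-semicontinuous goal functions, Set-Valued Var. Anal., 30 (2022).
8. Kamburova, D. and Nedelcheva, D., Variational principles for supinf problems with constraints, Geom. Integrability Quantization, 21, 163–169 (2020).
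9. Kenderov, P. and Lucchetti, R., Generic well-posedness of supinf problems, Bull. Austral. Math. Soc., 54, 5–25 (1996).
10. Kenderov, P. and Revalski, J.P., Dense existence of solutions of perturbed optimization problems and topological games, C. R. Acad. Bulgare Sci., 63, 937–942 (2010).
11. Kenderov, P. and Revalski, J.P., Variational principles for supinf problems, C. R. Acad. Bulgare Sci., 70, 1635–1642 (2017).
12. McLinden, L., An application of Ekeland's theorem to minimax problems, Nonlinear Anal., 6, 189–196 (1982).
13. Zelený, M., The Banach–Mazur game and σ-porosity, Fund. Math., 150, 197–210 (1996).
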